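# Exact controllability in the minimal time and blow-up of the control cost for one-dimensional first-order linear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider one-dimensional first-order linear hyperbolic systems with time-independent coefficients, controlled from one side. The speeds are Lipschitz and nonzero, any two of them agree everywhere or nowhere, and the boundary coupling matrix has full row rank. Hu and Olive computed the minimal time $T^*$ for exact controllability and asked when controllability holds in time $T^*$ itself. We show that this is decided by a Fredholm determinant. When the determinant vanishes, the control cost blows up like $(T-T^*)^{1/2-\kappa}$ for an integer $\kappa\ge1$. We find all speeds and boundary couplings for which $T^*$ is reached for every bounded internal coupling, and we show that in all other cases every $\kappa$ occurs. For constant speeds, we also determine when $T^*$ is reached for every internal coupling that is real analytic on the whole line. The proofs rest on a system of forward and backward convolution equations.

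## 1 Introduction and main result

This article deals with the boundary control of the system

$$
\begin{cases}
\partial_t y(t,x)=\Lambda(x)\partial_x y(t,x)+M(x)y(t,x),\\
y_+(t,0)=Qy_-(t,0),\quad y_-(t,1)=u(t),\\
y(0,x)=y^0(x),
\end{cases}
\qquad t\in(0,T),\ x\in(0,1). \tag{1.1}
$$

The state $y=(y_+,y_-)$ takes values in $\mathbb R^p\times\mathbb R^m=\mathbb R^n$, with $p,m\ge1$, and $u$ is the control. The couplings are $M\in L^\infty(0,1)^{n\times n}$ and $Q\in\mathbb R^{p\times m}$. The matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is Lipschitz on $[0,1]$ and satisfies

$$
\lambda_1\le\dots\le\lambda_p<0<\lambda_{p+1}\le\dots\le\lambda_n\quad\text{on }[0,1], \tag{1.2}
$$

$$
\lambda_i(x)=\lambda_k(x)\text{ for some }x\in[0,1]\quad\Longrightarrow\quad\lambda_i\equiv\lambda_k. \tag{1.3}
$$

Let $H=L^2(0,1)^n$. For $y^0\in H$ and $u\in L^2(0,T)^m$, system (1.1) has a unique solution along the characteristics

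$$
y\in C^0([0,T];H)\cap C^0([0,1];L^2(0,T)^n). \tag{1.4}
$$

Its norm is at most $C(\|y^0\|+\|u\|)$, uniformly for bounded $T$ (see e.g. [HO22, HO26]).

**Definition 1.1.** System (1.1) is *exactly controllable in time $T$* if, for all $y^0,y^1\in H$, some control gives $y(T)=y^1$. In that case the *control cost* is

$$
\operatorname{Cost}(T)=\sup_{\|y^0\|+\|y^1\|\le1}\ \inf\{\|u\|_{L^2(0,T)^m}:\ y(T)=y^1\}.
$$

The *reachable space* $\mathcal R(T)$ is the set of all states $y(T)$ obtained from $y^0=0$.

The transport times $T_i=\int_0^1|\lambda_i|^{-1}dx$ satisfy

$$
T_1\le\dots\le T_p,\qquad T_{p+1}\ge\dots\ge T_n. \tag{1.5}
$$

If $\operatorname{rank}Q=p$, the canonical $UL$-decomposition of [HO21, Section 1] provides distinct indices $c_1,\dots,c_p\in\{1,\dots,m\}$ and a factorization

$$
QL=U\Pi. \tag{1.6}
$$

Here $L\in\mathbb R^{m\times m}$ is lower triangular with unit diagonal, $U\in\mathbb R^{p\times p}$ is upper triangular and invertible, and $\Pi_{ij}=\delta_{j,c_i}$. (The $i$-th column of $U$ is the $c_i$-th column of the canonical form $QL$.) For $1\le j\le m$ we set

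$$
b_j=T_{p+j},\qquad
\tau_j=\begin{cases}T_i&\text{if }j=c_i,\\0&\text{if }j\notin\{c_1,\dots,c_p\},\end{cases}
$$

and

$$
T^*=\max_{j}\,(b_j+\tau_j)=\max_{i}\,(T_{p+1},\,T_i+T_{p+c_i}),\qquad a_j=T^*-\tau_j. \tag{1.7}
$$

Thus $b_j\le a_j$ and $T^*\le T_p+T_{p+1}$. Our starting point is the main theorem of [HO21].

**Theorem 1.2 (Hu and Olive).** *Assume (1.2) and (1.3). If $\operatorname{rank}Q<p$, system (1.1) is never exactly controllable. If $\operatorname{rank}Q=p$, it is exactly controllable in every time $T>T^*$ and in no time $T<T^*$.*

Controllability in time $T_p+T_{p+1}$ goes back to [Rus78] (see also [Li10]), and diagonal $M$ were treated in [Wec82]. For generic $Q$, controllability for $T>T^*$ was also proved in [CN21]. Later works, such as [HO22, HO25, HOX26], study the minimal *null* control time when $\operatorname{rank}Q<p$. We refer to the survey [HO26] for an account.

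Much less is known at $T=T^*$. It is observed in [HO21] that exact controllability then holds for small $M$, and that it is equivalent to approximate controllability. The characterization of the pairs $(M,Q)$ for which it holds is stated there as an open problem.

The closest results are due to Coron and Nguyen [CN19], for distinct speeds. When $c_i=m-p+i$ for all $i$, they prove exact controllability in time $T^*$ for $M=\gamma M_0$, with $\gamma$ outside a discrete set. They also show that controllability in time $T^*$ can fail. Their counterexamples have $m=2$, constant speeds, and two equal maximal terms in (1.7). To our knowledge, neither a general criterion nor the behavior of the cost as $T\downarrow T^*$ has been obtained.

**Definition 1.3.** An index $j$ is *critical* if $a_j=b_j$, that is, if it realizes the first maximum in (1.7). We then call $b_j$ a *critical instant*. The number of critical indices is denoted by $r\ge1$.

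Our main result is the following.

**Theorem 1.4.** *Let $\Lambda$ be Lipschitz and satisfy (1.2) and (1.3), and let $\operatorname{rank}Q=p$.*

**(i)** *For every $M\in L^\infty(0,1)^{n\times n}$, the space $\mathcal R(T^*)$ is closed and has finite codimension $d(M)$. Let $\Delta(M)$ be the Fredholm determinant (3.5). Then (1.1) is exactly controllable in time $T$ if, and only if,*

$$
T>T^*,\qquad\text{or}\qquad T=T^*\ \text{ and }\ \Delta(M)\neq0.
$$

*The function $\Delta$ is real analytic on $L^\infty(0,1)^{n\times n}$, and $\Delta(0)=1$.*

**(ii)** *If $d(M)=0$, the cost is bounded on $[T^*,T^*+1]$. If $d(M)\ge1$, there are $C>0$ and an integer $\kappa(M)$, with $\kappa(M)\le d(M)\le r\,\kappa(M)$, such that for all small $\varepsilon>0$*

$$
C^{-1}\varepsilon^{\frac12-\kappa(M)}\le\operatorname{Cost}(T^*+\varepsilon)\le C\,\varepsilon^{\frac12-\kappa(M)}.
$$

**(iii)** *System (1.1) is exactly controllable in time $T^*$ for every $M\in L^\infty(0,1)^{n\times n}$ if, and only if, $T^*=T_p+T_{p+1}$. If $T^*<T_p+T_{p+1}$, then for every integer $\nu\ge1$ there is a continuous $M$, of class $C^\infty$ if $\Lambda$ is, such that $d(M)=\kappa(M)=\nu$.*

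**(iv)** *Assume that $\Lambda$ is constant. System (1.1) is exactly controllable in time $T^*$ for every $M$ that extends to a real analytic function on $\mathbb R$ if, and only if, there is only one critical instant.*

**Remark 1.5.** By (i), the minimal time is reached for $M$ in an open dense set. It is also reached for $M=\gamma M_0$ with $\gamma$ outside a discrete set. This extends the generic result of [CN19] to all $Q$ of rank $p$ and to equal speeds. The determinant is built from explicit convergent series in $M$, but it is not a closed formula. Example 5.2 shows that its zeros can be governed by a transcendental equation, even for constant $M$.

**Remark 1.6.** Item (iii) says that as soon as $T^*$ improves on the classical time $T_p+T_{p+1}$, some internal coupling destroys controllability at $T^*$. No equality between the terms of (1.7) is needed. For distinct speeds, $T^*=T_p+T_{p+1}$ means $c_p=1$, that is, the last row of $Q$ has the form $(q,0,\dots,0)$.

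**Remark 1.7.** For constant coefficients the picture is the opposite one. Given $Q$, we have $r=1$ whenever $(T_1,\dots,T_n)$ lies outside finitely many hyperplanes. By (iv), the system is then exactly controllable if, and only if, $T\ge T^*$, whatever the constant matrix $M$.

Several ingredients of the proof are borrowed. The operator $V$ of Section 2 is a backstepping transformation [CVKB13, HDMVK16], and solving the system in the $x$ direction is the method of [Li10]. Fredholm equations that depend analytically on the coupling appear in [CN19], as does the use of couplings analytic on an interval larger than $[0,1]$. The finiteness of $d(M)$ also follows from the compactness result of [HO21]. Differentiating invisible solutions is the usual device of the compactness-uniqueness method [DO18], and the resulting chains resemble those of Wiener–Hopf theory [GK60]. Finally, (ii) is an analogue of Seidman's estimate for fast controls in finite dimension [Sei88].

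The paper is organized as follows. Section 2 reduces the control problem to an equation for the trace at $x=0$. Items (i) to (iv) are proved in Sections 3 to 6, in this order. The convergence of the series defining the kernels is postponed to the appendix.

## 2 Reduction to a problem on the boundary

Functions defined on an interval are extended by zero, and $\top$ denotes transposition. We write $X\asymp Y$ if $C^{-1}Y\le X\le CY$. Constants never depend on $T\in[T^*,T^*+1]$.

For a locally bounded matrix function $K$ on $[0,\infty)$, we set

$$
(K*f)(t)=\int_0^\infty K(w)f(t-w)\,dw,\qquad (K\star f)(t)=\int_0^\infty K(w)f(t+w)\,dw.
$$

On $L^2$ of a bounded interval these are Hilbert–Schmidt Volterra operators. If $K$ is square, the inverses of $I+K*$ and $I+K\star$ are $I+K^\sharp*$ and $I+K^\sharp\star$, where

$$
K^\sharp=-K+K*K-K*K*K+\cdots.
$$

In particular, if $f$ vanishes near $-\infty$ and $f+K*f=0$ on $(-\infty,a)$, then $f=0$ on $(-\infty,a)$. We call this fact, and its mirror image for $\star$, *Volterra uniqueness*.

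### 2.1 Kernels

Let $\sigma_i$ be the sign of $\lambda_i$, and let

$$
\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|},\qquad \theta_{ik}=\phi_i-\sigma_i\sigma_k\phi_k.
$$

We write $i\sim k$ if $\lambda_i\equiv\lambda_k$, in which case $\theta_{ik}=0$. If $i\not\sim k$, then $\theta_{ik}'$ does not vanish on $[0,1]$, by (1.3).

Let $Z=\Lambda^{-1}M$, and let $Z^0$ be obtained from $Z$ by keeping only the entries with $i\sim k$. Let $D$ solve $D'=DZ^0$, $D(0)=I$. This matrix is invertible and block diagonal with respect to $\sim$.

**Definition 2.1.** A *kernel* is a Borel function $\psi:\mathbb R\times[0,1]\to\mathbb R^{n\times n}$ with the following properties. It vanishes for $w<0$, and $|\psi(w,x)|\le Ce^{\rho w}$ for some $C,\rho>0$. For every $s>\rho$, the function

$$
P(s,x)=D(x)+\int_0^\infty e^{-sw}\psi(w,x)\,dw
$$

is absolutely continuous in $x\in[0,1]$ and satisfies

$$
\partial_xP_{ik}=s\,\theta_{ik}'P_{ik}+(PZ)_{ik}. \tag{2.1}
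$$

To construct one, set $\widetilde Z=D(Z-Z^0)D^{-1}$, so that $\widetilde Z_{ik}=0$ for $i\sim k$. Let $x_{ik}=1$ if $\theta_{ik}'>0$, and $x_{ik}=0$ otherwise. If $i\not\sim k$ and some $\xi$ between $x$ and $x_{ik}$ satisfies $\theta_{ik}(\xi)-\theta_{ik}(x)=w$, we put

$$
\psi^1_{ik}(w,x)=-\widetilde Z_{ik}(\xi)/\theta_{ik}'(\xi).
$$

In all other cases we put $\psi^1_{ik}(w,x)=0$. Finally, let

$$
(\Phi\psi)_{ik}(w,x)=\int_{x_{ik}}^x\Big(\psi\big(w-\theta_{ik}(\xi)+\theta_{ik}(x),\xi\big)\widetilde Z(\xi)\Big)_{ik}d\xi.
$$

**Lemma 2.2.**

(i) *The function $\psi=\big(\sum_{l\ge0}\Phi^l\psi^1\big)D$ is a kernel, called the standard kernel. The map $M\mapsto\psi(\cdot,0)\in L^\infty(0,T^*)^{n\times n}$ is real analytic.*

(ii) *Assume that $\Lambda$ is constant and that $M$ extends to a real analytic function on $\mathbb R$. Then there is a kernel such that $\psi(\cdot,0)$ agrees on $[0,T^*+2)$ with a bounded holomorphic function on a rectangle $\Omega=\{|\operatorname{Re}w|<T^*+2,\ |\operatorname{Im}w|<\delta\}$.*

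The proof is given in Appendix A. Until Section 3.2, $\psi$ is any kernel. For $z\in H$ we define $Vz$ by

$$
(Vz)_i(\phi_i(x))=(Dz)_i(x)+\sigma_i\int_0^x\Big(\psi\big(\phi_i(x)-\phi_i(\xi),\xi\big)\Lambda(\xi)^{-1}z(\xi)\Big)_i\,d\xi.
$$

The right-hand side is a Volterra operator of the second kind with bounded kernel. Hence $V$ is an isomorphism from $H$ onto $\prod_{i=1}^nL^2(0,T_i)$.

**Lemma 2.3.** *Let $y$ solve $\partial_ty=\Lambda\partial_xy+My$, with the regularity (1.4), for $t$ between $t_0$ and $t_0+\sigma_iT_i$. Then, for a.e. $t\in(0,T_i)$,*

$$
(Vy(t_0))_i(t)=y_i(t_0+\sigma_it,0)+\int_0^t\Big(\psi(w,0)\,y\big(t_0+\sigma_i(t-w),0\big)\Big)_i\,dw. \tag{2.2}
$$

*Proof.* Reversing time changes $(\Lambda,M)$ into $(-\Lambda,-M)$ and leaves $Z$, $\theta_{ik}$ and $V$ unchanged. We may therefore assume that $\sigma_i=1$ and $t_0=0$. The function $Y(s,x)=\int_0^{T_i}e^{-st}y(t,x)\,dt$ satisfies

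$$
\partial_xY=(s\Lambda^{-1}-Z)Y-\Lambda^{-1}\big(y(0)-e^{-sT_i}y(T_i)\big).
$$

Together with (2.1), this gives

$$
\partial_x\big(e^{-s\phi_i}(PY)_i\big)=-e^{-s\phi_i}\Big(P\Lambda^{-1}\big(y(0)-e^{-sT_i}y(T_i)\big)\Big)_i.
$$

Integrating over $(0,1)$, we obtain

$$
(PY)_i(s,0)-\int_0^1e^{-s\phi_i}\big(P\Lambda^{-1}y(0)\big)_i\,dx
=e^{-sT_i}\Big((PY)_i(s,1)-\int_0^1e^{-s\phi_i}\big(P\Lambda^{-1}y(T_i)\big)_i\,dx\Big).
$$

The right-hand side is the Laplace transform of a function that vanishes on $(0,T_i)$. The first term on the left is the transform of a function equal on $(0,T_i)$ to the right-hand side of (2.2). By the substitution $t=\phi_i(x)$ and Fubini's theorem, the integral on the left is the transform of a function equal there to $(Vy(0))_i$. We conclude by injectivity of the Laplace transform. ∎

### 2.2 The equation for the trace

Define $A(w)\in\mathbb R^{m\times m}$ and $B(w)\in\mathbb R^{p\times m}$ by

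$$
\begin{pmatrix}B(w)\\A(w)\end{pmatrix}=\psi(w,0)\begin{pmatrix}Q\\I\end{pmatrix}.
$$

For $T\ge T^*$, consider the operator

$$
\Gamma_T:L^2(0,T)^m\to\prod_{j=1}^mL^2(0,b_j)\times\prod_{i=1}^pL^2(T-T_i,T),\qquad \Gamma_Tv=(v+A*v,\ Qv+B\star v),
$$

where each component is restricted to the indicated interval. Let $\varsigma(T)=\inf_{\|g\|=1}\|\Gamma_T^*g\|$.

**Proposition 2.4.** *Let $T\in[T^*,T^*+1]$.*

(i) *The spaces $\mathcal R(T)$ and $\operatorname{Im}\Gamma_T$ have the same codimension. If the second is closed, so is the first.*

(ii) *System (1.1) is exactly controllable in time $T$ if, and only if, $\varsigma(T)>0$. In that case $1+\operatorname{Cost}(T)\asymp1+1/\varsigma(T)$.*

*Proof.* The map

$$
\Theta(y^0,y^1)=\Big(\big((Vy^0)_{p+j}\big)_{j\le m},\ \big((Vy^1)_i(T-\cdot)\big)_{i\le p}\Big)
$$

sends $H\times H$ onto the target space of $\Gamma_T$. It is bounded and has a bounded right inverse, uniformly in $T$.

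1) Suppose that $u$ steers $y^0$ to $y^1$. By Lemma 2.3, the trace $v=y_-(\cdot,0)$ satisfies $\Gamma_Tv=\Theta(y^0,y^1)$. Moreover $\|v\|\le C(\|y^0\|+\|u\|)$.

2) Conversely, suppose that $\Gamma_Tv=\Theta(y^0,y^1)$. Let $Q^\dagger$ be a right inverse of $Q$. We solve the Volterra equations

$$
\begin{aligned}
\big(v^0+(BQ^\dagger)\star v^0\big)_i(t)&=(Vy^0)_i(-t),&& t\in(-T_p,0),\quad i\le p,\\
(v^1+A*v^1)_j(t)&=(Vy^1)_{p+j}(t-T),&& t\in(T,T+T_{p+1}),\quad j\le m,
\end{aligned}
$$

with unknowns supported in these two intervals. We extend $v$ by $Q^\dagger v^0$ on the first interval and by $v^1$ on the second, and we set $h=(Qv,v)\in L^2(\mathbb R)^n$.

Next we solve $\partial_ty=\Lambda\partial_xy+My$ on $\mathbb R\times(0,1)$ with $y(\cdot,0)=h$, that is,

$$
y_i(t,x)=h_i(t+\sigma_i\phi_i(x))-\int_0^x(Zy)_i\big(t+\sigma_i\phi_i(x)-\sigma_i\phi_i(\xi),\xi\big)\,d\xi.
$$

Picard iteration gives a solution in $C^0([0,1];L^2(\mathbb R)^n)$ of norm at most $C\|h\|$. The formula and the continuity of translations in $L^2$ show that $y\in C^0(\mathbb R;H)$.

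Lemma 2.3, applied to every $i$ at $t_0=0$ and at $t_0=T$, yields $Vy(0)=Vy^0$ and $Vy(T)=Vy^1$. Hence $u=y_-(\cdot,1)$ steers $y^0$ to $y^1$, and $\|u\|\le C(\|v\|_{L^2(0,T)}+\|y^0\|+\|y^1\|)$.

3) The set of pairs $(y^0,y^1)$ that can be joined is therefore $\Theta^{-1}(\operatorname{Im}\Gamma_T)$. It is also the preimage of $\mathcal R(T)$ under the surjection $(y^0,y^1)\mapsto y^1-S(T)y^0$, where $S$ is the uncontrolled evolution. This proves (i).

Finally, $\Gamma_T$ is onto if, and only if, $\varsigma(T)>0$, and its minimal norm right inverse then has norm $1/\varsigma(T)$. Item (ii) follows from the estimates of steps 1 and 2. ∎

## 3 Controllability in the minimal time

### 3.1 A two-sided convolution system

With the matrices of (1.6), we set

$$
\widetilde A=L^\top A^\top L^{-\top},\qquad \widetilde B=L^\top B^\top U^{-\top}\Pi,\qquad G=\widetilde A^{\,\sharp},\qquad F=\widetilde B^{\,\sharp}.
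$$

These functions take values in $\mathbb R^{m\times m}$. Let $N$ be the space of compactly supported $f\in L^2(\mathbb R)^m$ such that, for every $j$,

$$
(f+F*f)_j=0\ \text{ on }(-\infty,a_j),\qquad (f+G\star f)_j=0\ \text{ on }(b_j,+\infty). \tag{3.1}
$$

By Volterra uniqueness, every $f\in N$ vanishes before $\min_j a_j$ and after $\max_j b_j$. Thus

$$
\operatorname{supp}f\subset[T^*-T_p,\ T_{p+1}]\subset[0,T^*]. \tag{3.2}
$$

For $\varepsilon\in[0,1]$ and $f\in L^2(0,T^*+1)^m$, we define

$$
q_\varepsilon(f)^2=\sum_{j=1}^m\Big(\|(f+F*f)_j\|^2_{L^2(0,a_j+\varepsilon)}+\|(f+G\star f)_j\|^2_{L^2(b_j,\infty)}\Big).
$$

**Proposition 3.1.** *The space $\mathcal R(T^*)$ is closed, and $d(M)=\dim N<\infty$. Moreover, for $\varepsilon\in[0,1]$,*

$$
\varsigma(T^*+\varepsilon)\asymp\inf\{q_\varepsilon(f):\ f\in L^2(0,T^*+\varepsilon)^m,\ \|f\|=1\}. \tag{3.3}
$$

*Proof.*

1) Let $T=T^*+\varepsilon$. On $(0,T)$ we have

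$$
\Gamma_T^*(\alpha,\beta)=\alpha+A^\top\star\alpha+Q^\top\beta+B^\top*\beta.
$$

Consider the subspaces $E_-=\prod_jL^2(0,b_j)$ and $E_+=\prod_jL^2(a_j+\varepsilon,T)$ of $L^2(0,T)^m$.

Since $L^\top$ is upper triangular, (1.5) shows that $\alpha\mapsto\tilde\alpha=L^\top\alpha$ is an automorphism of $E_-$. Since $U^\top$ is lower triangular, it also shows that $\beta\mapsto\tilde\beta=\Pi^\top U^\top\beta$ is an isomorphism from $\prod_iL^2(T-T_i,T)$ onto $E_+$. The inverse is $\beta=U^{-\top}\Pi\tilde\beta$. By (1.6),

$$
L^\top\Gamma_T^*(\alpha,\beta)=(I+\widetilde A\star)\tilde\alpha+(I+\widetilde B*)\tilde\beta. \tag{3.4}
$$

The two terms range over the closed subspaces

$$
X_-=\{f:\ f+G\star f\in E_-\},\qquad X_+=\{f:\ f+F*f\in E_+\}
$$

of $L^2(0,T)^m$.

2) The spaces $E_-$ and $E_+$ are orthogonal, because $b_j\le a_j$. By (3.4), $\Gamma_T^*$ is then a compact perturbation of an operator that is bounded below. Hence it has closed range and finite-dimensional kernel. This kernel is isomorphic to $X_-\cap X_+$, which equals $N$ when $\varepsilon=0$. The first assertion follows from Proposition 2.4.

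3) Let

$$
s_1=\inf_{f_\pm\in X_\pm}\frac{\|f_--f_+\|}{\|f_-\|+\|f_+\|}\le1,\qquad s_2=\inf_{f\ne0}\frac{\operatorname{dist}(f,X_-)+\operatorname{dist}(f,X_+)}{\|f\|}.
$$

By (3.4), $\varsigma(T)\asymp s_1$. Taking for $f$ the larger of $f_-$ and $f_+$ gives $s_2\le2s_1$. Conversely, if $f_\pm$ are the projections of $f$ on $X_\pm$, then

$$
s_1\|f\|\le\|f-f_-\|+s_1\|f_-\|\le\|f-f_-\|+\|f_--f_+\|,
$$

so that $s_1\le2s_2$. Finally, $I+G\star$ and $I+F*$ are isomorphisms, uniformly in $T$, that map $X_-$ onto $E_-$ and $X_+$ onto $E_+$. Hence $\operatorname{dist}(f,X_-)+\operatorname{dist}(f,X_+)\asymp q_\varepsilon(f)$, which gives (3.3). ∎

### 3.2 The determinant and the proof of Theorem 1.4 (i)

We now use the standard kernel. Define two Hilbert–Schmidt operators on $L^2(0,T^*)^m$ by

$$
\begin{aligned}
(\mathcal K_1f)_j&=\mathbf 1_{(0,a_j)}(F*f)_j+\mathbf 1_{(a_j,T^*)}(G\star f)_j,\\
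(\mathcal K_2f)_j&=\mathbf 1_{(b_j,a_j)}(F*f-G\star f)_j.
\end{aligned}
$$

If $\mathcal S$ is a Hilbert–Schmidt operator with eigenvalues $\mu_l$, its regularized determinant is $\det_2(I+\mathcal S)=\prod_l(1+\mu_l)e^{-\mu_l}$. This is an entire function of $\mathcal S$, and it vanishes exactly when $I+\mathcal S$ is not injective [Sim05, Chapter 9]. We set

$$
\Delta(M)={\det}_2\big((I+\mathcal K_1)^*(I+\mathcal K_1)+\mathcal K_2^*\mathcal K_2\big). \tag{3.5}
$$

The null space of the operator in (3.5) is $\ker(I+\mathcal K_1)\cap\ker\mathcal K_2$. It equals $N$ by (3.1) and (3.2). Hence $\Delta(M)\ne0$ if, and only if, $d(M)=0$. Together with Theorem 1.2, this proves the criterion.

The series defining $K^\sharp$ converges uniformly on bounded subsets of $L^\infty(0,T^*)$, also for complex $K$. By Lemma 2.2, $F$ and $G$ therefore depend analytically on $M$. The same is true of $\mathcal K_1$ and $\mathcal K_2$ in Hilbert–Schmidt norm, and hence of $\Delta$. For $M=0$ we have $F=G=0$, so $\Delta(0)=1$. ∎

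## 4 Cost of the control near the minimal time

For $f\in L^2(0,T^*+1)^m$ and $t\in(0,1)$, let

$$
o_f(t)=\big((f+F*f)_j(a_j+t)\big)_{1\le j\le m}.
$$

This is what is observed during the additional time, since

$$
q_\varepsilon(f)^2=q_0(f)^2+\|o_f\|^2_{L^2(0,\varepsilon)}. \tag{4.1}
$$

We have to find the order to which $o_f$ can vanish at $t=0$ when $f\in N$.

### 4.1 Structure of the space $N$

**Lemma 4.1.** *Let $f\in N$. Each $f_j$ is Lipschitz on $(-\infty,a_j)$ and on $(b_j,+\infty)$. Hence the vector of jumps*

$$
Jf=\big(f_j(a_j+)-f_j(a_j-)\big)_{1\le j\le m}
$$

*is well defined, and its noncritical components vanish. Moreover, $o_f$ is Lipschitz on $(0,1)$ and $o_f(0+)=Jf$.*

*Proof.* We replace $F$ and $G$ by zero on $(T^*+1,\infty)$. By (3.2), this changes neither $F*f$ on $(-\infty,T^*+1)$ nor $G\star f$ on $(0,\infty)$. Both convolutions are bounded, and

$$
f_j=-\mathbf 1_{(-\infty,a_j)}(F*f)_j-\mathbf 1_{(a_j,\infty)}(G\star f)_j.
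$$

Equip $\mathbb R^m$ with the $\ell^1$ norm, and let $\omega_h(g)=\|g(\cdot+h)-g\|_{L^1(\mathbb R)}$. Then

$$
\omega_h(f)\le\omega_h(F*f)+\omega_h(G\star f)+C|h|.
$$

Write $F=F^1+F^2$ with $F^1\in C_c^\infty(0,\infty)$ and $\|F^2\|_{L^1}\le1/4$. This gives

$$
\omega_h(F*f)\le C|h|+\tfrac14\,\omega_h(f).
$$

The same bound holds for $G\star f$. Therefore $\omega_h(f)\le C|h|$, which means that $f'$ is a finite measure.

Since $F$ and $G$ are bounded, so are $(F*f)'=F*f'$ and $(G\star f)'=G\star f'$. Thus $F*f$ and $G\star f$ are Lipschitz. All the assertions now follow from (3.1), because the two half-lines overlap when $j$ is not critical. ∎

Let $N_l=N\cap H^l(\mathbb R)^m$, and write $\partial=d/dt$. Differentiating (3.1) shows that $\partial^lf\in N$ for $f\in N_l$. By Lemma 4.1,

$$
N_{l+1}=\{f\in N_l:\ J\partial^lf=0\}. \tag{4.2}
$$

**Lemma 4.2.** *There is a smallest integer $\kappa\ge0$ such that $N_\kappa=\{0\}$. It satisfies $\kappa\le\dim N\le r\kappa$.*

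*Proof.* Suppose that $N_{l+1}=N_l$. Then $\partial$ maps the finite-dimensional space $N_l$ into itself. By the Cayley–Hamilton theorem, the elements of $N_l$ solve a nontrivial linear differential equation with constant coefficients. They have compact support, so they vanish.

Hence $\dim N_l-\dim N_{l+1}\ge1$ as long as $N_l\ne\{0\}$. By (4.2), this difference is at most $r$. Summing over $l$ gives the result. ∎

We set $\kappa(M)=\kappa$.

### 4.2 Proof of Theorem 1.4 (ii)

1) The intervals $(0,a_j)$ and $(b_j,\infty)$ cover $(0,\infty)$ up to a point. Hence $\|f\|\le q_0(f)+\|\mathcal Kf\|$ on $L^2(0,T^*+1)^m$, for some compact operator $\mathcal K$. The seminorm $q_0$ vanishes exactly on $N$. The usual compactness argument then gives

$$
\operatorname{dist}(f,N)\le C\,q_0(f). \tag{4.3}
$$

If $N=\{0\}$, then (3.3) and Proposition 2.4 show that the cost is bounded. From now on we assume that $\kappa\ge1$.

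2) For $0\le l<\kappa$, choose a complement $H_l$ of $N_{l+1}$ in $N_l$. By (4.2), $J\partial^l$ is injective on $H_l$. For $f\in H_l$ and $i\le l$ we have $\partial^io_f=o_{\partial^if}$. Lemma 4.1 and Taylor's formula give

$$
o_f(t)=\frac{t^l}{l!}\,J\partial^lf+O\big(t^{l+1}\|f\|\big).
$$

The remainder is uniform in $f$ because $H_l$ has finite dimension.

Now decompose $f\in N$ as $f=\sum_{l<\kappa}f^l$ with $f^l\in H_l$. For $t\in(0,1)$,

$$
o_f(\varepsilon t)=\sum_{l<\kappa}\frac{t^l}{l!}\,\varepsilon^lJ\partial^lf^l+O\Big(\varepsilon\sum_{l<\kappa}\varepsilon^l\|f^l\|\Big).
$$

All norms on the polynomials of degree less than $\kappa$ are equivalent. For small $\varepsilon$ we thus obtain

$$
\|o_f\|_{L^2(0,\varepsilon)}\asymp\sum_{l<\kappa}\varepsilon^{l+\frac12}\|f^l\|,\qquad f\in N. \tag{4.4}
$$

3) Taking $f\in H_{\kappa-1}$ in (3.3), and using (4.1) and (4.4), we get $\varsigma(T^*+\varepsilon)\le C\varepsilon^{\kappa-1/2}$.

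For the lower bound, write $f\in L^2(0,T^*+1)^m$ as $f=g+h$, with $g\in N$ and $h\perp N$. By (4.3), $\|h\|\le Cq_\varepsilon(f)$. By (4.4) and (4.1),

$$
\varepsilon^{\kappa-\frac12}\|g\|\le C\|o_g\|_{L^2(0,\varepsilon)}\le C\big(\|o_f\|_{L^2(0,\varepsilon)}+\|h\|\big)\le C\,q_\varepsilon(f).
$$

Therefore $\varsigma(T^*+\varepsilon)\asymp\varepsilon^{\kappa-1/2}$. This tends to zero, so Proposition 2.4 gives $\operatorname{Cost}(T^*+\varepsilon)\asymp\varepsilon^{1/2-\kappa}$ for small $\varepsilon$. The bounds on $d(M)=\dim N$ are those of Lemma 4.2. ∎

## 5 Couplings for which the minimal time is not reached

### 5.1 Realization of a scalar model

When $a_k<b_j$, the forward equations in (3.1) let $f_k$ act on $f_j$, and the backward equations let $f_j$ act on $f_k$. The next lemma shows that both actions can be prescribed through $M$.

**Lemma 5.1.** *Let $j,k$ satisfy $a_k<b_j$, and let $g_0,\gamma_0\in C^\infty([0,\infty))$ be scalar functions. There is a continuous $M$ for which $N$, computed with the standard kernel, consists of the $f\in L^2(\mathbb R)^m$ such that $f_l=0$ for $l\ne j,k$ and*

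$$
\begin{aligned}
&f_k=0\ \text{ on }(-\infty,a_k),&\qquad&f_j=\gamma_0*f_k\ \text{ on }(-\infty,a_j),\\
&f_j=0\ \text{ on }(b_j,+\infty),&&f_k=g_0\star f_j\ \text{ on }(b_k,+\infty).
\end{aligned} \tag{5.1}
$$

*This $M$ is of class $C^\infty$ if $\Lambda$ is. It is entire if $\Lambda$ is constant and $g_0,\gamma_0$ are entire.*

*Proof.* Since $a_k<b_j\le T^*$, we have $k=c_i$ for some $i\le p$. Write $L^{-\top}=(\eta_{ll'})$, which has unit diagonal, and let $S=\{l:\ b_l<b_j\}$. Let $\gamma=U_{ii}\gamma_0$, and let $g$ solve the Volterra equation

$$
g+\eta_{jk}\,g_0*g=g_0. \tag{5.2}
$$

1) *Definition of $M$.* We abbreviate

$$
\vartheta_l=\theta_{p+j,p+l}=\phi_{p+j}-\phi_{p+l}\quad(l\in S),\qquad \zeta_l=\theta_{i,p+l}=\phi_i+\phi_{p+l}\quad(1\le l\le m).
$$

These functions have positive derivatives, with $\vartheta_l(1)=b_j-b_l$ and $\zeta_l(1)=T_i+b_l$. Let $M=\Lambda Z$, where all entries of $Z$ vanish except

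$$
\begin{aligned}
Z_{p+j,p+l}(x)&=-\vartheta_l'(x)\,\eta_{lk}\,g(\vartheta_l(x)),&& l\in S,\\
Z_{i,p+l}(x)&=-\zeta_l'(x)\big(\eta_{lj}\,\gamma(\zeta_l(x))+I_l(x)\big),&& 1\le l\le m.
\end{aligned}
$$

Here $I_l=0$ for $l\notin S$, and

$$
I_l(x)=\int_0^x\gamma\big(\zeta_l(x)+\vartheta_l(\xi)\big)Z_{p+j,p+l}(\xi)\,d\xi\qquad\text{for }l\in S.
$$

This $M$ has the announced regularity.

2) *Computation of $A$ and $B$.* We have $Z^0=0$, so $D=I$ and $\widetilde Z=Z$. The only entries of $\Phi\psi^1$ that can be nonzero are those of index $(i,p+l)$ with $l\in S$, and $\Phi^2\psi^1=0$.

Since $j\notin S$, we have $\psi^1_{i,p+j}(w,x)=\gamma(w+\zeta_j(x))$ for $0\le w\le\zeta_j(1)-\zeta_j(x)$. Using $\zeta_j=\zeta_l+\vartheta_l$, we find

$$
(\Phi\psi^1)_{i,p+l}(\zeta_l(x),0)=-I_l(x).
$$

It follows that all rows of $A$ other than row $j$, and all rows of $B$ other than row $i$, vanish, and that

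$$
A_{jl}=\begin{cases}\eta_{lk}\,g\,\mathbf 1_{(0,b_j-b_l)}&\text{if }l\in S,\\0&\text{if }l\notin S,\end{cases}
\qquad B_{il}=\eta_{lj}\,\gamma\ \text{ on }(0,T_i). \tag{5.3}
$$

3) *The spaces $X_\pm$ for $T=T^*$.* Let $h=L^{-\top}f$. Since $A_{jj}=0$, the square of the operator $A^\top\star$ is zero. Hence $f\in X_-$ if, and only if, $h-A^\top\star h\in E_-$. We claim that this is equivalent to

$$
h-(L^{-\top}e_k)\,g\star h_j\in E_-,
$$

where $(e_l)$ is the canonical basis of $\mathbb R^m$.

Indeed, each of the two conditions forces $h_j=0$ on $(b_j,T^*)$, the second one by Volterra uniqueness. For such $h_j$, (5.3) gives $A_{jl}\star h_j=\eta_{lk}\,g\star h_j$ on $(b_l,T^*)$ for every $l$. This proves the claim. Multiplying by $L^\top$, we get

$$
f\in X_-\iff f-e_k\,g\star(L^{-\top}f)_j\in E_-. \tag{5.4}
$$

In (3.4), the function $\beta_i=(U^{-\top}\Pi\tilde\beta)_i$ is supported in $[T^*-T_i,T^*]$. Only the values of $B$ on $(0,T_i)$ therefore matter, and (5.3) gives

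$$
f\in X_+\iff f=\tilde\beta+e_j\,\gamma*(U^{-\top}\Pi\tilde\beta)_i\ \text{ for some }\tilde\beta\in E_+. \tag{5.5}
$$

4) *Conclusion.* Let $f\in N=X_-\cap X_+$ and $l\ne j,k$. Then $f_l$ vanishes on $(b_l,T^*)$ by (5.4) and on $(0,a_l)$ by (5.5), so $f_l=0$. It remains to examine functions of the form $f=f_je_j+f_ke_k$.

Condition (5.4) says that $f_j=0$ on $(b_j,T^*)$ and that

$$
f_k-\eta_{jk}\,g\star f_k=g\star f_j\quad\text{on }(b_k,T^*).
$$

We apply the invertible operator $I+\eta_{jk}\,g_0\star$ on $L^2(b_k,T^*)$. By (5.2), this equation becomes $f_k=g_0\star f_j$.

In (5.5) we must have $\tilde\beta=f_ke_k+\tilde\beta_je_j$. Since $\Pi e_k$ is the $i$-th basis vector of $\mathbb R^p$, the function $\tilde\beta_j$ is the solution of

$$
\tilde\beta_j+(U^{-\top}\Pi e_j)_i\;\gamma*\tilde\beta_j=f_j-\gamma_0*f_k.
$$

By Volterra uniqueness, $\tilde\beta\in E_+$ if, and only if, $f_k=0$ on $(0,a_k)$ and $f_j=\gamma_0*f_k$ on $(0,a_j)$.

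We have obtained (5.1) on $(0,T^*)$. This is equivalent to (5.1) on $\mathbb R$, whose solutions are supported in $[a_k,b_j]$. ∎

### 5.2 Proof of Theorem 1.4 (iii)

1) If $T^*=T_p+T_{p+1}$, then $N=\{0\}$ for every $M$, by (3.2). Assume now that $T^*<T_p+T_{p+1}$, and let $j_0$ be a critical index.

If $b_{j_0}<b_1$, we take $(j,k)=(1,j_0)$. Otherwise we take $(j,k)=(j_0,c_p)$, for which $a_k=T^*-T_p<T_{p+1}=b_j$. In both cases $a:=a_k<b:=b_j$, and one of the two indices is critical.

The reflection $t\mapsto a+b-t$ exchanges the two lines of (5.1), together with the roles of $f_j,f_k$ and of $g_0,\gamma_0$. It preserves the dimension of the solution space and the regularity of its elements. It is thus enough to choose $g_0$ and $\gamma_0$ when $b_k=a$ and $a_j\ge b$.

2) Let $c=(a+b)/2$, and fix $\chi\in C_c^\infty(c,b)$ with $\int\chi=1$. The map $g_0\mapsto\int g_0(s-\cdot)\chi(s)\,ds$ preserves the degree of polynomials. Hence there is a polynomial $g_0$ of degree $\nu-1$ such that

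$$
(g_0\star\chi)(t)=(t-a)^{\nu-1}\qquad\text{for }t<c.
$$

Let $\varphi=\mathbf 1_{(a,\infty)}\,g_0\star\chi$. Then $\varphi\in H^{\nu-1}(\mathbb R)$, and $\partial^\nu\varphi=(\nu-1)!\,\delta_a+\varphi_1$, where $\varphi_1$ is smooth and supported in $[c,b]$. The Volterra equation

$$
(\nu-1)!\,\gamma_0(w)+\int_0^w\varphi_1(a+w-s)\gamma_0(s)\,ds=\partial^\nu\chi(a+w),\qquad w\ge0,
$$

has a smooth solution $\gamma_0$, which vanishes on $[0,c-a]$. This equation says that $\partial^\nu(\gamma_0*\varphi)=\partial^\nu\chi$. Both functions vanish near $-\infty$, so $\gamma_0*\varphi=\chi$.

Let $M$ be given by Lemma 5.1. The pair $(f_k,f_j)=(\varphi,\chi)$ solves (5.1). Hence $N_{\nu-1}\ne\{0\}$, and $\kappa(M)\ge\nu$.

3) Let $f$ be any solution of (5.1). Suppose that $f_k=0$ on $(-\infty,t_0)$ for some $t_0\ge a$. Since $\gamma_0$ vanishes on $[0,c-a]$ and $a_j\ge b$, we get $f_j=0$ on $(-\infty,t_0+c-a)$. Consequently $f_k=g_0\star f_j$ is a polynomial of degree less than $\nu$ on $(a,t_0+c-a)$.

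For $t_0=a$, this shows that $f_k$ is such a polynomial on $(a,c)$. If this polynomial is zero, we repeat the argument with $t_0=c$, then $t_0=2c-a$, and so on, and we obtain $f=0$. Therefore $d(M)\le\nu$. Since $\kappa(M)\le d(M)$, we conclude that $d(M)=\kappa(M)=\nu$. ∎

**Example 5.2.** Let $\Lambda=\operatorname{diag}(-1,\frac12,1)$ and $Q=(0\ \ 1)$. Then $T^*=2$, and the critical instants are $1$ and $2$. Let $M$ be constant, with $m_{12}$ and $m_{23}$ as its only nonzero entries, and put $\mu=m_{12}m_{23}$. The standard kernel is again $\psi^1+\Phi\psi^1$. On $(0,1)$ we find

$$
A_{12}=-2m_{23},\qquad B_{11}=m_{12}/3,\qquad B_{12}(w)=-\mu w/3,
$$

and the other entries of $A$ vanish.

Write $\beta=z''$ on $(1,2)$, with $z(1)=z'(1)=0$. After eliminating $\alpha$, the equation $\Gamma_2^*(\alpha,\beta)=0$ becomes

$$
z''-\mu z+\tfrac23\mu\,z(2)=0,\qquad\text{that is,}\qquad z(t)=\tfrac23z(2)\big(1-\cosh(\sqrt\mu\,(t-1))\big).
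$$

Exact controllability in time $2$ thus fails if, and only if, $\mu<0$ and $\cos\sqrt{-\mu}=-\frac12$. For these values $d(M)=1$, and the cost is of order $(T-2)^{-1/2}$ as $T\downarrow2$.

## 6 Constant speeds and analytic couplings

We finally prove Theorem 1.4 (iv).

1) Suppose that there are two critical instants $b_k<b_j$. We apply Lemma 5.1 with the constant functions $g_0=\gamma_0=\omega$, where $\omega(b_j-b_k)=\pi/2$. The resulting $M$ is entire. The functions

$$
f_k(t)=\cos\omega(t-b_k),\qquad f_j(t)=\sin\omega(t-b_k),\qquad t\in(b_k,b_j),
$$

extended by zero, solve (5.1). Hence $d(M)\ge1$.

2) Conversely, let $M$ extend to a real analytic function on $\mathbb R$. We use the kernel of Lemma 2.2 (ii), which is allowed in Proposition 3.1. Convolutions of holomorphic functions on $\Omega$ can be computed along segments from $0$. The series defining $F$ and $G$ then converge uniformly on $\Omega$. Hence $F$ and $G$ extend holomorphically to $\Omega$.

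Let $f\in N$, and let $t_0\in[0,T^*]$ not be a critical instant. For each $j$ we have $t_0<a_j$ or $t_0>b_j$. So, for each $j$, one of the two equations (3.1) holds in a full neighborhood of $t_0$. Using the extended kernels, we have for $t$ near $t_0$

$$
\begin{aligned}
(F*f)(t)&=\int_0^{t_0}F(t-s)f(s)\,ds+\int_{t_0}^tF(t-s)f(s)\,ds,\\
(G\star f)(t)&=\int_{t_0}^{T^*}G(s-t)f(s)\,ds-\int_{t_0}^tG(s-t)f(s)\,ds.
\end{aligned}
$$

The integrals with fixed limits are holomorphic in $t$ near $t_0$. Hence $f$ satisfies near $t_0$ an equation

$$
f(t)=h(t)+\int_{t_0}^tK(t-s)f(s)\,ds,
$$

with $h$ holomorphic near $t_0$ and $K$ holomorphic near $0$. Successive approximations give a holomorphic solution in a disc centered at $t_0$. By uniqueness, it agrees with $f$ on both sides of $t_0$.

Thus $f$ is real analytic away from the critical instants. If there is only one of them, $f$ is analytic on two half-lines that cover $\mathbb R$ up to a point. Since $f$ has compact support, $f=0$. Hence $d(M)=0$. ∎

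## A Construction of the kernels

*Proof of Lemma 2.2.*

1) Fix a bounded Borel representative of $M$. We work with Borel functions that vanish for $w<0$, with the norm $\|\psi\|_\rho=\sup_{w,x}e^{-\rho w}|\psi(w,x)|$, where $\rho\ge1$.

Let $i\not\sim k$. For $\xi$ between $x$ and $x_{ik}$ we have $\theta_{ik}(\xi)-\theta_{ik}(x)\ge C^{-1}|\xi-x|$. Hence

$$
\|(\Phi\psi)_{ik}\|_\rho\le C\rho^{-1}\|\psi\|_\rho. \tag{A.1}
$$

Let $i\sim k$. Then $\widetilde Z_{lk}=0$ for $l\sim i$, so

$$
\|(\Phi\psi)_{ik}\|_\rho\le C\max_{l\not\sim i}\|\psi_{il}\|_\rho. \tag{A.2}
$$

These two estimates give $\|\Phi^2\|\le C/\rho$. For large $\rho$, the series $\tilde\psi=\sum_l\Phi^l\psi^1$ therefore converges, and $\tilde\psi=\psi^1+\Phi\tilde\psi$.

Let $\widetilde P=I+\int_0^\infty e^{-sw}\tilde\psi\,dw$. Taking Laplace transforms, with the substitution $w=\theta_{ik}(\xi)-\theta_{ik}(x)$ in the term $\psi^1$, we find

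$$
\widetilde P_{ik}(s,x)=\delta_{ik}+\int_{x_{ik}}^xe^{-s(\theta_{ik}(\xi)-\theta_{ik}(x))}(\widetilde P\widetilde Z)_{ik}(s,\xi)\,d\xi.
$$

Thus $\widetilde P$ solves (2.1) with $\widetilde Z$ in place of $Z$. The matrix $D$ is block diagonal, $\theta_{il}=\theta_{ik}$ for $l\sim k$, and $\widetilde ZD+D'=DZ$. It follows that $P=\widetilde PD$ solves (2.1). Hence $\tilde\psi D$ is a kernel.

2) The Picard series of $D$ and $D^{-1}$ show that $\widetilde Z$ is an entire function of $M$. By Fubini's theorem, changing $\widetilde Z$ on a null set changes each $\Phi^l\psi^1(\cdot,x)$ only on a null set. So $\Phi^l\psi^1(\cdot,0)\in L^\infty(0,T^*)^{n\times n}$ is a continuous homogeneous polynomial in $\widetilde Z\in L^\infty(0,1)^{n\times n}$.

By step 1, the series of these polynomials converges uniformly on bounded sets of complex $\widetilde Z$. This completes the proof of (i).

3) Assume now that $\Lambda$ is constant and that $M$ is real analytic on $\mathbb R$. Then so are $D$ and $\widetilde Z$. Let

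$$
\mu_{ik}=\theta_{ik}',\qquad K_0=\max_{i\not\sim k}|\mu_{ik}|^{-1},\qquad R=1+K_0(T^*+2).
$$

We repeat step 1 on $[-R,R]$, with $x_{ik}=R$, $-R$ or $0$ according as $\mu_{ik}$ is positive, negative or zero. The restriction of the result to $x\in[0,1]$ is a kernel.

For $w\ge0$ and $|x|+K_0w<R$, the formulas read

$$
\begin{aligned}
\psi^1_{ik}(w,x)&=-\mu_{ik}^{-1}\,\widetilde Z_{ik}(x+w/\mu_{ik}),&& i\not\sim k,\\
(\Phi\psi)_{ik}(w,x)&=-\frac{w}{\mu_{ik}}\int_0^1(\psi\widetilde Z)_{ik}\big((1-t)w,\ x+tw/\mu_{ik}\big)\,dt,&& i\not\sim k,\\
(\Phi\psi)_{ik}(w,x)&=x\int_0^1(\psi\widetilde Z)_{ik}(w,tx)\,dt,&& i\sim k.
\end{aligned}
$$

Choose $\delta>0$ such that $\widetilde Z$ is bounded and holomorphic for $|\operatorname{Re}x|<R$, $|\operatorname{Im}x|<K_0\delta$. Consider the domain

$$
\mathcal D=\big\{(w,x)\in\mathbb C^2:\ |\operatorname{Re}x|+K_0|\operatorname{Re}w|<R,\ \ |\operatorname{Im}x|+K_0|\operatorname{Im}w|<K_0\delta\big\}.
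$$

If $(w,x)\in\mathcal D$, all the points at which $\psi$ is evaluated above remain in $\mathcal D$. The formulas therefore define bounded holomorphic functions $\Phi^l\psi^1$ on $\mathcal D$. By induction, they agree with the real ones when $x$ is real and $w\ge0$.

Estimates (A.1) and (A.2) remain valid for the norm $\sup_{\mathcal D}e^{-\rho|w|}|\psi|$, because

$$
|w|\int_0^1e^{\rho(1-t)|w|}\,dt\le\rho^{-1}e^{\rho|w|}.
$$

Hence the series converges uniformly on $\mathcal D$. Since $\Omega\times\{0\}\subset\mathcal D$ and $D(0)=I$, this proves (ii). ∎
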